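# Stochastic Shortest Path with Changing Tasks: The Exact Price of Horizon-Free Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

The EB-SSP algorithm of Tarbouriech et al. (2021) learns a stochastic shortest path (SSP) problem with minimax regret that depends only logarithmically on $T_\star$, the expected duration of the optimal policy. We ask how far these logarithms can be reduced when the agent solves a sequence of tasks in one environment. The transitions are fixed and unknown, and a cost function is announced before each episode. The guarantee of EB-SSP extends to this setting. We show that its logarithms cannot be removed there, and we determine them. With $S$ states, $A$ actions, $K\ge S^4A^2$ episodes, optimal costs at most $B$ and $T_\star\le T$, the minimax regret is

$$\widetilde\Theta\Big(B\sqrt{SAK\min\{S,\log T\}}+BSA\min\{\log T,\sqrt{SK}\}\Big),$$

where the hidden factors are polylogarithmic in $S,A,K$ alone. In particular, regret independent of $T_\star$ is achievable, but its optimal rate is $BS^{3/2}A\sqrt K$. This exceeds the usual minimax rate by a factor $S\sqrt A$.

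## 1 Introduction

In an SSP problem an agent pays a cost at every step until it reaches a goal state. Two numbers describe the optimal policy: its expected cost $B_\star$ and its expected duration $T_\star$, both maximized over the starting state. When steps are cheap, $T_\star$ can exceed $B_\star$ by any factor. Tarbouriech et al. (2021) proved that this gap has little effect on learning. Given $B_\star$ and an estimate of $T_\star$, their algorithm EB-SSP has regret

$$\widetilde O\big(B_\star\sqrt{SAK}\,\log T_\star+B_\star S^2A\log^2T_\star\big)\tag{1}$$

with probability $1-\delta$. Throughout, $\widetilde O$ hides factors polylogarithmic in $S,A,K,1/\delta$, and never hides $T_\star$.

We study the logarithms in (1) for an agent whose task changes, such as a robot that receives a new destination and new prices each day. Each episode is an ordinary SSP problem with known costs, and all episodes share one unknown transition kernel. The analysis behind (1) is almost indifferent to this change. We ask three questions.

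- **Question 1: The leading term.** For finite-horizon problems with one reward function, the horizon has now been removed from the leading term (Zhou et al., 2026).

  *Must $B_\star\sqrt{SAK}$ be multiplied by a power of $\log T_\star$?*

- **Question 2: The additive term.** An optimistic agent pays about $B_\star$ whenever a visit count doubles, and each count can double $\log T_\star$ times.

  *Must every agent pay for these doublings?*

- **Question 3: No horizon at all.** A bound that is logarithmic in $T_\star$ still diverges as steps become cheaper.

  *What is the best regret that holds uniformly in $T_\star$?*

**Related Work.** Table 1 collects the closest results. For a single task, Rosenberg et al. (2020) proved the lower bound $\Omega(B_\star\sqrt{SAK})$, which Tarbouriech et al. (2021) and Cohen et al. (2021) matched up to logarithms. L. Chen et al. (2023) showed that an agent given no bound on $T_\star$ cannot avoid depending on it. Their argument does not apply once a bound is known, as it is here.

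For finite-horizon problems whose return is at most 1 on every trajectory, Li et al. (2021), Zhang et al. (2022) and Zhou et al. (2026) removed the horizon entirely. The strongest lower bound we know in that setting exceeds $\sqrt{SAK}$ by a factor $\sqrt{\log\log\log S}$ (Y. Chen, 2026). Tarbouriech et al. point out that SSP places no such cap on a trajectory. Our lower bounds exploit this difference.

| Source | Setting | Regret | Bound |
|---|---|---|---|
| Rosenberg et al. (2020) | SSP, one task | $B\sqrt{SAK}$ | lower |
| Tarbouriech et al. (2021) | SSP, one task | $B\sqrt{SAK}\log T+BS^2A\log^2T$ | upper |
| Zhou et al. (2026) | finite horizon, one task | $\sqrt{SAK}+S^8A^3$ | upper |
| **This work** | $\log T\le S$ | $B\sqrt{SAK\log T}$ | **both** |
| | $S\le\log T\le\sqrt{K/A}$ | $BS\sqrt{AK}$ | **both** |
| | $\sqrt{K/A}\le\log T\le\sqrt{SK}$ | $BSA\log T$ | **both** |
| | $\sqrt{SK}\le\log T$ | $BS^{3/2}A\sqrt K$ | **both** |

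*Table 1: Regret up to factors polylogarithmic in $S,A,K$. The last four rows concern SSP with changing tasks and $K\ge S^4A^2$.*

**Contributions.**

- We prove that the factor $\sqrt{\log T_\star}$ in the leading term and the factor $\log T_\star$ in the additive term are necessary, in the ranges of Table 1. Both lower bounds hold with absolute constants.
- We show that a variant of EB-SSP attains these two exponents. So both exponents in (1) can be halved, and for changing tasks neither can be lowered further.
- We give an algorithm that matches the lower bounds at longer horizons. One version has regret independent of $T_\star$, at the optimal rate $BS^{3/2}A\sqrt K$.

The lower bounds need changing costs. For a single task they prove only a barrier: any argument that removes $\log T_\star$ from (1) must use the fact that the task stays the same.

**Additional Related Work.** Wu et al. (2021) study announced rewards in finite-horizon problems, with bounds polynomial in the horizon. When SSP costs are adversarial and revealed after the episode, polynomial dependence on $T_\star$ is unavoidable (L. Chen et al., 2021).

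We borrow several ideas. Our second lower bound follows the trade-off in apple tasting (Helmbold et al., 2000). Our algorithm combines the information-ratio view of posterior sampling (Russo and Van Roy, 2016) with minimax duality (Bubeck et al., 2015; Foster et al., 2021). Treating rarely seen transitions separately, and comparing the others multiplicatively, comes from Li et al. (2021) and Zhang et al. (2022).

## 2 Preliminaries

An instance consists of a set $\mathcal S$ of $S$ states, a goal $g\notin\mathcal S$, a set $\mathcal A$ of $A$ actions, an initial state $s_0$, a kernel $P$, and cost functions $c_1,\dots,c_K:\mathcal S\times\mathcal A\to[0,1]$. All are fixed before learning starts. Value functions vanish at $g$. We write $pV$ and $\mathbb V(p,V)$ for the mean and variance of $V$ under a distribution $p$. A policy is *proper* if it reaches $g$ almost surely from every state.

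**Assumption 1.** Some policy is proper.

Let $\pi_k^\star$ be a stationary deterministic policy that is optimal for $c_k$ among proper policies, and let $V_k^\star$ be its cost-to-go (Bertsekas and Tsitsiklis, 1991; Tarbouriech et al., 2021, Sect. 2). Set $B_\star=\max_{k,s}V_k^\star(s)$. Let $T_\star$ be the largest expected time that any $\pi_k^\star$ needs to reach $g$ from any state, with ties between optimal policies broken to minimize it.

The *gap* of a pair $(s,a)$ is $c_k(s,a)+P_{s,a}V_k^\star-V_k^\star(s)\ge0$. If an episode ends almost surely, its expected cost is $V_k^\star(s_0)$ plus the expected sum of the gaps played. This follows by telescoping, since $V_k^\star$ is bounded.

**Learning formulation.** The agent does not know $P$, and it sees $c_k$ when episode $k$ starts. Its regret is

$$R_K=\sum_{k=1}^K\big(\text{cost of episode }k-V_k^\star(s_0)\big),$$

with $R_K=\infty$ if some episode never ends. For $1\le B\le T$, let $\mathfrak R(B,T)$ be the minimax value of $\mathbb ER_K$ over instances with $B_\star\le B$ and $T_\star\le T$. The agent knows $S,A,K,B,T$.

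**Lemma 2.** Consider an algorithm run for at most $K$ episodes from arbitrary initial states. Suppose its regret is at most $x\ge0$ with probability $1-\delta$ whenever $B_\star\le2B$ and all costs are at least $1/(KT)$. Then regret $x+1$ is achievable with probability $1-\delta$ whenever $B_\star\le B$ and $T_\star\le T$. If $\delta=1/(2K)$, then also $\mathfrak R(B,T)=O(x+B)$.

*Proof.* Run the algorithm on the costs $\max\{c_k,1/(KT)\}$. This raises each $V_k^\star$ by at most $1/K$, which gives the first claim. For the second, start a fresh copy whenever the current copy's perturbed cost exceeds $b=2BK+x$. Each copy costs at most $b+1$ and fails with probability at most $\delta\le1/2$. Hence $\mathbb ER_K\le x+1+3\delta(b+1)$. ∎

In all upper bounds we therefore assume that costs are at least $1/(KT)$, and we write $B$ for $2B$.

## 3 Main Construction and Algorithm

### 3.1 The hard instances

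Let $S\ge8$, $A\ge3$ and $m=\lfloor S/2\rfloor$. There are $m$ *probe states* $x_1=s_0,\dots,x_m$. The other states are *signals*, of which we use $y_1,\dots,y_m$. The actions are as follows.

- *Quit* leads to $g$.
- *Move* leads from $x_j$ to $x_{j+1}$, cyclically, and from a signal to $x_1$.
- The other $A-2$ actions are *probes*. At a signal they act as *move*. At a probe state they either stay put or *emit* a signal, that is, jump to it.

An *arm* is a probe action at a probe state. There are $d=m(A-2)\ge\max\{4,SA/7\}$ arms. Only their emission probabilities are unknown.

A task specifies a *live* signal, a *price*, and a set of *barred* arms. Moving is free. Quitting is free at the live signal and costs 1 elsewhere. Barred arms cost 1, and other arms cost the price.

Let arm $i$ have cost $c(i)$ and emit the live signal with probability $q_i$. The optimal value is 0 at the live signal, and at every other state it is

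$$v=\min\{1,\ \min_i c(i)/q_i\}.\tag{2}$$

Indeed, with these values a paid quit has gap $1-v$, arm $i$ has gap $c(i)-q_iv$, all gaps are nonnegative, and a proper policy attains $v$.

We lower the price geometrically from one task to the next. Each new price makes a rarer transition relevant, and the samples bought at earlier prices say little about it. If the loss of an episode were capped, the agent could give up a few early episodes to probe every arm $T$ times. In SSP it must pay for each of those probes.

### 3.2 The algorithm

Algorithm 1 splits time into *segments*, each run with one stationary policy. It has a parameter $\eta\in(0,2^{-10}]$ and two modes. Let $\mathcal E$ be the set of transitions $e=(s,a,s')$, and put

$$\ell=\lceil\log_2(1/\eta)\rceil,\qquad \zeta=\frac{\eta^2}{100SA},\qquad \mu=\ln\frac1\zeta,\qquad \epsilon_j=3\sqrt{2^{-j}\ln(8|\mathcal E|j^2/\delta)} .$$

The sequence $\epsilon_j$ is decreasing. Let $j_0$ be the least $j\ge1$ with $2\mu^2\epsilon_j^2\le1$. Let $j_1$ be the least $j\ge j_0$ with $\epsilon_j\le\zeta/(8S\ell)$.

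All the following quantities are computed when a segment starts and stay fixed during it. Let $N(e)$ count the past occurrences of $e$, let $j(e)=\lfloor\log_2N(e)\rfloor$ be its *level*, and let $\widehat P$ be the empirical kernel. A transition is:

- *rare* if $N(e)<2^{j_0}$;
- *settled* if $N(e)\ge2^{j_1}$;
- *open* otherwise.

For a kernel $P'$, let $u_{P'}(s,a)$ be the total probability of the rare transitions from $(s,a)$. *Window* $j\ge0$ of a pair consists of its visits numbered $2^j$ to $2^{j+1}-1$. If $j$ is the pair's last completed window, and $z_j$ visits in it produced a transition that was then rare, set

$$\bar u(s,a)=\min\big\{1,\ 2^{1-j}\big(z_j+\ln(20SA(j+1)^2/\delta)\big)\big\}.$$

For an unvisited pair set $\bar u=1$. The confidence set $\mathcal C$ contains the kernels $P'$ such that:

1. the optimal value $V^\star_{P'}$ for the current task is at most $B$ everywhere;
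2. $|\ln(P'(e)/\widehat P(e))|\le\epsilon_{j(e)}$ for every non-rare $e$;
3. $u_{P'}\le\bar u$.

> **Algorithm 1** (one segment, starting at state $s$)
>
> 1. Draw $\pi$ from a distribution on $\mathcal A^{\mathcal S}$ that minimizes $\sup_{P'\in\mathcal C}\mathbb E_\pi\Phi(\pi,P')$, with $\Phi$ as in (3). If $\mathcal C$ is empty, take any $\pi$.
> 2. Follow $\pi$. At a step of cost $c$, record a *tick* with probability $c/(2B)$.
> 3. After each transition $e$, end the segment by the first rule that applies:
>    - *rare stop*, if $e$ is rare;
>    - *alarm*, with probability $\kappa_e=2\mu^2\epsilon_{j(e)}^2$, if $e$ is open;
>    - *goal*, if $g$ is reached;
>    - *overrun*, if $\ell$ ticks have been recorded.

Costs are positive, so every segment has finite expected length. Let $Y$ be its number of ticks, and define

$$f=\frac{2Y+2\,\mathbb I\{\text{overrun}\}}{4\ell}\in[0,1],\qquad G=\min\Big\{1,\sum_{\text{steps }h}\bar u(s_h,a_h)\Big\}.$$

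Let $\Gamma=\frac{SA}{\eta}\mathbb I\{\text{rare stop}\}$ in mode I and $\Gamma=G$ in mode II. With $\mathbb E^\pi_{P'}$ denoting expectation over one segment, the payoff is

$$\Phi(\pi,P')=4\ell\;\mathbb E^\pi_{P'}\Big[f-\frac9\eta\,\mathbb I\{\text{rare stop or alarm}\}-3\Gamma\Big]-\frac{V^\star_{P'}(s)}B .\tag{3}$$

The payoff is the regret of the segment minus a credit for progress. Rare stops and alarms occur only $\widetilde O(S^2A)$ times, however long the episodes are. Mode II also gives credit for failing to see a rare transition, and this credit grows with $\log T$. Mode I gives credit only for what is seen.

**Remark 1 (Computational complexity).** Step 1 solves a game over all stationary policies. We use Algorithm 1 to show that the lower bounds are tight, and we do not claim that it is efficient.

## 4 Main Results

**Theorem 3.** Let $S\ge8$, $A\ge3$, $B\ge1$, $T\ge(BS)^2$ and $K\ge S^4A^2$. Put

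$$\mathfrak r=B\sqrt{SAK\min\{S,\log T\}}+BSA\min\{\log T,\sqrt{SK}\}.$$

Then $\Omega(\mathfrak r)\le\mathfrak R(B,T)\le\widetilde O(\mathfrak r)$.

***Proof idea.*** There are about $\log T$ scales of probability, and both terms count how many of them can be made to matter.

For the first term, each scale carries a fresh bandit problem with $SA$ arms. Each problem uses up one signal, so at most $S$ scales can be used.

For the second term, most scales carry nothing, but a few hide one good arm. Checking a scale costs about $SA$. A discovery uses up only one transition, so about $S^2A$ scales can hide something. With $L$ scales, checking all of them costs $SAL$, and checking none loses $S^2A\cdot K/L$. These balance at $L=\sqrt{SK}$.

The upper bounds show that nothing else can go wrong. Once a transition has been seen polynomially often, it is known well enough for every stationary policy and every horizon. For unseen transitions, a quantile argument shows that any loss due to optimism comes with a proportionate chance of a discovery.

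### 4.1 Lower Bounds

In this subsection $S\ge8$, $A\ge3$, $B\ge1$ and $T\ge(BS)^2$. The proofs are in App. A.

□ ***The leading term.***

**Theorem 4.** For all $K$,

$$\mathfrak R(B,T)=\Omega\big(B\min\{K,\sqrt{SAK\min\{S,\log T\}}\}\big).$$

This holds even if all cost functions are disclosed in advance.

The proof uses $L\asymp\min\{S,\log T\}$ tasks. The resulting rate $L\cdot B\sqrt{SAK/L}$ is that of learning each task from scratch, although the tasks share their dynamics.

□ ***The additive term.***

**Theorem 5.** For $K\ge SA$,

$$\mathfrak R(B,T)=\Omega\big(B\min\{K,\ SA\log T,\ S^{3/2}A\sqrt K\}\big).$$

**Corollary 6.**

(a) A bound $\mathfrak R=\widetilde O\big(B\sqrt{SAK}\log^aT+B\,\mathrm{poly}(S,A,\log T)\big)$ requires $a\ge1/2$.

(b) A bound $\mathfrak R=\widetilde O\big(B\,\mathrm{poly}(S)\sqrt{AK}+B\,\mathrm{poly}(S,A)\log^bT\big)$ requires $b\ge1$.

*Proof.* Take $B=1$. For (a), apply Theorem 4 with $A=3$, $T=2^S$ and $K$ a large fixed power of $S$, and let $S\to\infty$. For (b), apply Theorem 5 with $S=8$, $\log T=\sqrt{SK}$ and $K$ a large fixed power of $A$, and let $A\to\infty$. ∎

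Both theorems also apply to regret bounds that hold with probability $1-1/K$, up to an additive $O(B)$ (App. A.4).

### 4.2 Matching Upper Bounds

**Theorem 7.** Suppose $B_\star\le B$ and $T_\star\le T$. Each of the following bounds is achieved with probability $1-\delta$, from arbitrary initial states. In (i) and (ii), assume $\log T\le SK$.

(i) A variant of EB-SSP has $R_K=\widetilde O\big(B\sqrt{SAK\log T}+BS^2A\log T\big)$.

(ii) Algorithm 1 in mode II, with $\eta=\min\{2^{-10},\sqrt{S^2A/K}\}$, has

$$R_K=\widetilde O\big(BS\sqrt{AK}+BS^2A+BSA\log T\big).$$

(iii) Algorithm 1 in mode I, with $\eta=\min\{2^{-10},\sqrt{S^3A^2/K}\}$, has

$$R_K=\widetilde O\big(BS^{3/2}A\sqrt K+BS^3A^2\big).$$

Part (i) is proved in App. B and the others in App. C. Mode I uses $T$ only to perturb the costs. If the costs are already positive, it needs neither $T$ nor the smallest cost.

*Proof of Theorem 3.* When $K\ge S^4A^2$, the term $K$ can be dropped from the minima in Theorems 4 and 5. This gives the lower bound. For the upper bound, apply Lemma 2 with part (i) if $\log T\le S$, part (ii) if $S<\log T\le\sqrt{SK}$, and part (iii) otherwise. The terms $S^2A\log T$, $S^2A$ and $S^3A^2$ are dominated in their respective ranges. ∎

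**Corollary 8.** For $S\ge8$, $A\ge3$ and $K\ge S^3A^2$,

$$\sup_T\mathfrak R(B,T)=\widetilde\Theta(BS^{3/2}A\sqrt K).$$

This follows from Theorem 5, Theorem 7(iii) and Lemma 2.

## 5 Conclusion

Tarbouriech et al. call a bound nearly horizon-free if it is logarithmic in $T_\star$. For changing tasks, this is the strongest form of the property that is compatible with the rate $B\sqrt{SAK}$. Complete independence of the horizon costs a factor $S\sqrt A$, up to logarithms, and Theorem 3 describes the whole transition between the two rates.

We have not determined the minimax regret for all $K<S^4A^2$. It also remains open whether the bounds of Algorithm 1 can be attained efficiently or without knowing $B$.

# Appendix

## A Proofs of the Lower Bounds

### A.1 Common Framework

We use the instances of Sect. 3.1, which have $B_\star\le1$. The first episodes form $L$ *phases* of $r=\lfloor K/L\rfloor\ge K/(2L)$ episodes, with one task per phase. Any remaining episodes have zero costs. Put $p_l=4^{-l}$. We always take $1\le L\le\frac14\log_2T$.

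**Duration and scaling.** In both constructions, whenever $v<1$ in phase $l$, the best arm has $q_i\ge p_l$. At most $m$ moves precede each probe of the optimal policy, so $T_\star\le(m+1)4^L+1\le S4^L$.

To obtain the factor $B$, let every action take effect with probability $1/B$ and otherwise stay put, at the same cost per step. This multiplies optimal values and durations by $B$, and $BS4^L\le T$. An agent for the slowed instance can be simulated in the original one by drawing the extra coins internally. The simulation divides its expected regret by $B$. It therefore suffices to prove the bounds without the factor $B$.

**Secrets.** Phase $l$ has a secret $I_l\in\{0,1,\dots,d\}$. The secrets are independent. With probability $1-\phi\ge1/2$ we have $I_l=0$, and otherwise $I_l$ is a uniformly random arm. The tasks of phases $1,\dots,l$ will not depend on $I_l$.

Fix an agent. We may assume that it ends all episodes almost surely, with finite expected cost, for every value of the secrets. Let $\mathrm{Reg}$ be its expected regret averaged over the secrets, and let $\mathrm{Reg}_l\ge0$ be the contribution of phase $l$.

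Let $N_l$ be the number of arm probes in phase $l$, and put $w_l=p_l\sum_{l'\le l}\mathbb EN_{l'}$. Summing a geometric series gives

$$\sum_lw_l\le\tfrac43\sum_lp_l\,\mathbb EN_l.\tag{4}$$

Fix the secrets other than $I_l$. Let $\mathbb P_i$ be the law of the history up to the end of phase $l$ when $I_l=i$, and let $N_{\le l}(i)$ count the probes of arm $i$ in that history. Write $\mathrm{avg}$ for the average over arms $i$ and over the other secrets. Since $I_l=0$ has probability at least $1/2$,

$$\mathrm{avg}\ p_l\,\mathbb E_0N_{\le l}(i)\le2w_l/d.\tag{5}$$

Let $\tau_l=\mathrm{avg}\ \mathrm{TV}(\mathbb P_i,\mathbb P_0)$, and let $b_l$ be the expected fraction of barred arms in phase $l$.

**Lemma 9.** Suppose that whenever $I_l$ is an unbarred arm, the following hold in phase $l$: a paid quit has gap at least $\Delta$, and each arm $j\ne I_l$ has gap at least $\Delta q_j$. Then

$$\mathrm{Reg}_l\ge\phi\Delta r\,(1-b_l-1/d-\tau_l).$$

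*Proof.* Let $Z(i)$ count the episodes of phase $l$ in which the first emission of the live signal comes from arm $i$. Suppose $I_l=i$ is unbarred. Every episode not counted by $Z(i)$ contains a paid quit or an emission of the live signal by another arm. The expected number of such emissions by arm $j$ is $q_j$ times its expected number of probes. So the expected sum of gaps is at least $\Delta(r-\mathbb E_iZ(i))$.

Now use $\mathbb E_iZ(i)\le\mathbb E_0Z(i)+r\,\mathrm{TV}(\mathbb P_i,\mathbb P_0)$ and $\sum_iZ(i)\le r$, and average. ∎

### A.2 Proof of Theorem 4

Take

$$L=\min\{m,K,\lfloor\tfrac14\log_2T\rfloor\},\qquad\phi=\tfrac12,\qquad\gamma=\tfrac1{10}\min\{1,\sqrt{dL/K}\}.$$

For each $l\le L$, arm $i$ emits $y_l$ with probability $p_l(1+\gamma\,\mathbb I\{i=I_l\})$. It stays put with the remaining probability, which is at least $1/3$. Phase $l$ has live signal $y_l$, price $p_l$ and no barred arms. The tasks do not depend on the secrets, so they may be disclosed in advance.

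If $I_l\ne0$, then $v=1/(1+\gamma)$ by (2). Lemma 9 therefore applies with $\Delta=\gamma/(1+\gamma)\ge\gamma/2$ and $b_l=0$.

Changing $I_l$ from 0 to $i$ affects only arm $i$. The KL divergence of one probe is at most its $\chi^2$ divergence, which is at most $\gamma^2p_l+3\gamma^2p_l^2\le2\gamma^2p_l$. The chain rule, Pinsker's inequality, Jensen's inequality and (5) give

$$\tau_l\le\gamma\sqrt{2w_l/d}.$$

We may assume $\mathrm{Reg}\le K$, as otherwise we are done. The sum $\sum_lp_l\mathbb EN_l$ is at most the expected total cost, which is then at most $2K$. By (4) and Jensen's inequality,

$$\frac1L\sum_l\tau_l\le\gamma\sqrt{\frac{16K}{3dL}}<\frac14 .$$

Since $d\ge4$, Lemma 9 gives

$$\mathrm{Reg}\ge\frac12\cdot\frac\gamma2\cdot rL\cdot\frac12\ge\frac{\gamma K}{16}=\frac1{160}\min\{K,\sqrt{dLK}\}.$$

Some value of the secrets attains this average. ∎

### A.3 Proof of Theorem 5

Take

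$$L=\big\lfloor\min\{K/d,\ \sqrt{mK},\ \tfrac14\log_2T\}\big\rfloor,\qquad\phi=\frac d{32r}.$$

Then $r\ge d$ and $r\ge L/(2m)$, so $\phi\le1/32$ and $\phi L/(md)\le1/16$.

The live signal cycles through $y_1,\dots,y_m$ as the phases advance. Each phase $l$ with $I_l\ne0$ adds $p_l$ to the probability that arm $I_l$ emits the live signal of phase $l$. There are no other emissions. In phase $l$ the price is $p_l/2$. The barred arms are the nonzero secrets of earlier phases that had the same live signal. Hence $b_l\le\phi L/(md)\le1/4$.

In phase $l$, every arm $j\ne I_l$ satisfies

$$c(j)\ge\tfrac32q_j.\tag{6}$$

For a barred arm, $c(j)=1$ and $q_j\le1/3$. For an unbarred arm, only later phases contribute to $q_j$, so $q_j\le p_l/3$.

**Regret when a good arm exists.** If $I_l$ is an unbarred arm, then $v\le1/2$. By (6), every other arm has gap at least $q_j$, so Lemma 9 applies with $\Delta=1/2$.

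Changing $I_l$ from 0 to $i$ changes the law of one probe of arm $i$ by $p_l$ in total variation. Coupling the two runs until they first differ gives $\mathrm{TV}(\mathbb P_i,\mathbb P_0)\le p_l\mathbb E_0N_{\le l}(i)$. By (5), $\tau_l\le2w_l/d$. Since $\phi r=d/32$,

$$\mathrm{Reg}\ge\frac d{64}\Big(\frac L2-\frac2d\sum_lw_l\Big).\tag{7}$$

**The cost of probing.** Condition on all the secrets.

- If $I_l=0$, then (6) shows that every probe in phase $l$ has gap at least $c(j)/3\ge p_l/6$. So $p_l\mathbb EN_l$ is at most six times the expected regret of the phase.
- If $I_l\ne0$, every probe costs at least $p_l/2$. So $p_l\mathbb EN_l$ is at most twice the expected cost of the phase, hence at most $2r$ plus twice its expected regret.

Averaging over the secrets,

$$\sum_lp_l\mathbb EN_l\le6\,\mathrm{Reg}+2\phi rL=6\,\mathrm{Reg}+dL/16 .$$

With (4) and (7), this gives $\mathrm{Reg}\ge dL/192-\mathrm{Reg}/4$. Therefore $\mathrm{Reg}\ge dL/240$, and some value of the secrets attains this average. ∎

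### A.4 High-Probability Guarantees

Suppose an agent has $R_K\le x$ with probability $1-1/K$ on every instance of one of these families, where $x\ge0$. The family is finite. So there is a $t_0$ such that, on each instance, the agent has $R_K\le x$ and finishes within $t_0$ steps with probability at least $1-2/K$.

Modify the agent to quit in all remaining episodes once it exceeds $t_0$ steps or cost $BK+x$. Quitting costs at most $B$ per episode in expectation. The modified agent has $\mathbb ER_K\le x+\frac2K(2BK+x+1)=O(x+B)$, and Theorems 4 and 5 apply to it.

## B Proof of Theorem 7(i)

This is the analysis of Tarbouriech et al. (2021), with the logarithms tracked separately. Let $\bar t=(2SAKT/\delta)^{C_0}$, $\Lambda=\log_2\bar t$ and $\iota=C_0\ln(SAK\Lambda/\delta)$, for a large absolute constant $C_0$. Since $\log T\le SK$, we have $\iota=\widetilde O(1)$. We analyze the first $\bar t$ steps, or all steps if there are fewer.

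**Algorithm.** Update $\widehat P_{s,a}$ and its sample size $n(s,a)$ whenever the visit count of $(s,a)$ reaches a power of two. Before the first visit, take $n=1$ and let $\widehat P_{s,a}$ be the point mass at $g$. After each update and at the start of each episode, iterate

$$V(s)\leftarrow\min_a\max\{c_k(s,a)+\widehat P_{s,a}V-b(V,s,a),\,0\},$$

$$b(V,s,a)=\max\Big\{6\sqrt{\frac{\mathbb V(\widehat P_{s,a},V)\iota}{n(s,a)}},\ \frac{36B\iota}{n(s,a)}\Big\},$$

starting from $V=0$. Act greedily for the limit. If an iterate exceeds $B$, act arbitrarily. We use the exact limit, so the goal skewing of EB-SSP is not needed.

**Optimism.** The map $V\mapsto\widehat P_{s,a}V-b(V,s,a)$ is nondecreasing on functions with values in $[0,B]$ that vanish at $g$ (Tarbouriech et al., 2021, Lemma 16, following Zhang et al., 2021).

Apply Bernstein's inequality and its empirical form (Maurer and Pontil, 2009) to all pairs, all dyadic $n\le\bar t$, all $V_k^\star$ and all coordinates. With probability $1-\delta/2$,

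$$|(\widehat P_{s,a}-P_{s,a})V_k^\star|\le\min\Big\{b(V_k^\star,s,a),\ \sqrt{2\mathbb V(P_{s,a},V_k^\star)\iota/n}+B\iota/n\Big\},$$

$$|\widehat P_{s,a}(s')-P_{s,a}(s')|\le\sqrt{2P_{s,a}(s')\iota/n}+\iota/n .$$

By induction, the iterates increase and stay below $V_k^\star$. Their limit is a fixed point.

**Bellman error.** At step $t$, let $V_t$ be the current fixed point and $c_t$ the cost. Let $P_t,\widehat P_t,n_t,b_t$ refer to the pair played, and let $s_t'$ be the next state. Put

$$\beta_t=c_t+P_tV_t-V_t(s_t),\qquad\sigma_t=\mathbb V(P_t,V_t),\qquad\sigma_t'=\mathbb V(P_t,V_k^\star-V_t).$$

The fixed-point equation gives $|\beta_t|\le b_t+|(P_t-\widehat P_t)V_t|$. The coordinate bound gives $\mathbb V(\widehat P_t,V_t)=O(\sigma_t+B^2S\iota/n_t)$. Write $V_t=V_k^\star-(V_k^\star-V_t)$. Use the Bernstein bound for the first part. For the second, center it and use the coordinate bound with Cauchy–Schwarz. This yields

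$$|\beta_t|=O\big(\sqrt{\sigma_t\iota/n_t}+\sqrt{S\sigma_t'\iota/n_t}+BS\iota/n_t\big).$$

Let $X=\sum|\beta_t|$, $C=\sum c_t$, $\Sigma=\sum\sigma_t$ and $\Sigma'=\sum\sigma_t'$. Since $\sum1/n_t=O(SA\Lambda)$,

$$X=O\big(\sqrt{SA\Lambda\iota\Sigma}+\sqrt{S^2A\Lambda\iota\Sigma'}+BS^2A\Lambda\iota\big).\tag{8}$$

**Variance sums.** We use Freedman's inequality with a union bound over $O(\Lambda)$ variance scales. It bounds a martingale with increments at most $D$ and total conditional variance $\mathcal V$ by $O(\sqrt{\iota\mathcal V}+D\iota)$. We apply it three times, with total failure probability $\delta/2$.

For $F_t=V_t$ and for $F_t=V_k^\star-V_t$, write

$$\mathbb V(P_t,F_t)=[P_tF_t^2-F_t(s_t')^2]+[F_t(s_t')^2-F_t(s_t)^2]+[F_t(s_t)^2-(P_tF_t)^2].$$

- The first bracket is a martingale increment with conditional variance at most $4B^2\mathbb V(P_t,F_t)$.
- The second sums to $O(B^2SA\Lambda)$, because it telescopes between updates and $F_t(g)=0$.
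- The third is at most $2B(F_t(s_t)-P_tF_t)_+$. This is at most $2B(c_t+|\beta_t|)$ for the first choice of $F_t$, and at most $2B|\beta_t|$ for the second.

Hence $\Sigma=O(B(C+X)+B^2SA\Lambda\iota)$ and $\Sigma'=O(BX+B^2SA\Lambda\iota)$. Substituting in (8) and solving gives $X=O(\sqrt{BSA\Lambda\iota C}+BS^2A\Lambda\iota)$.

**Conclusion.** Sum the identity $c_t=\beta_t+[V_t(s_t)-V_t(s_t')]+[V_t(s_t')-P_tV_t]$. Optimism and Freedman's inequality give

$$C\le\sum_kV_k^\star(s_0)+X+O(\sqrt{\iota\Sigma}+BSA\Lambda\iota).$$

Solving for $C$ yields

$$C-\sum_kV_k^\star(s_0)=O\big(B\sqrt{SAK\Lambda\iota}+BS^2A\Lambda\iota\big).$$

In particular $C<\bar t/(KT)$ for large $C_0$, so all episodes end within $\bar t$ steps. The argument is unchanged if the initial states vary. ∎

## C Proof of Theorem 7(ii) and (iii)

For the stated choices of $\eta$, the quantities $\ell,\mu,2^{j_0},j_1$ are $\widetilde O(1)$. We write $\mathrm e$ for Euler's number.

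### C.1 High-Probability Event

Let $\xi_i\in[0,1]$ be adapted, with conditional means $p_i$. For $\lambda\in\mathbb R$ and $x>0$, Ville's inequality shows that with probability $1-\mathrm e^{-x}$,

$$\lambda\sum_{i\le n}\xi_i\le(\mathrm e^\lambda-1)\sum_{i\le n}p_i+x\qquad\text{for all }n.\tag{9}$$

Taking $\lambda=\pm1$ bounds either sum by twice the other plus $2x$.

**Lemma 10.** With probability $1-\delta/2$, $P\in\mathcal C$ at the start of every segment.

*Proof.* Fix $e$ and $j\ge j_0$, and put $\lambda=\epsilon_j/3\le1/2$. Apply (9) with $\pm\lambda$ and $x=\lambda^22^j$ to the indicators of $e$ along the visits to its pair. If $N(e)\ge2^j$, then $x\le\lambda^2N(e)$, and so

$$\mathrm e^{-3\lambda}\le\frac{\lambda(1-\lambda)}{\mathrm e^\lambda-1}\le\frac{P(e)}{\widehat P(e)}\le\frac{\lambda(1+\lambda)}{1-\mathrm e^{-\lambda}}\le\mathrm e^{2\lambda}.$$

The total failure probability is at most $\pi^2\delta/24$.

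The set of rare transitions only shrinks. So each visit in a completed window produced a rare transition with conditional probability at least the current $u_P(s,a)$. Applying (9) with $\lambda=-1$ to each window gives $u_P\le\bar u$, with total failure probability at most $\pi^2\delta/120$. The two failure probabilities sum to less than $\delta/2$. ∎

### C.2 Comparing Kernels within a Segment

Fix a starting state, the counts and a policy. A segment can be generated from a pair $(W,u)$ as follows. At $(s,a)$, draw the tick. Then make a rare stop with probability $u(s,a)$. Otherwise draw a non-rare transition from $W(\cdot\mid s,a)$ and apply the remaining rules.

A kernel $P'$ corresponds to $u=u_{P'}$ and $W=W_{P'}$, its law conditioned on non-rare transitions. Let $\widehat W$ be the same conditional law for $\widehat P$. At a pair with no non-rare transitions, every vector $u$ used below equals 1, so $W$ is irrelevant there.

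Write $\rho(W,u)$ and $\alpha(W,u)$ for the probabilities of a rare stop and of an alarm.

**Lemma 11.** Let $P'\in\mathcal C$ and $W=W_{P'}$. Let $F\in[0,1]$ be a function of $Y$ and of the rule that ends the segment. For every $u$,

$$\mathbb E_{\widehat W,u}F\le3\,\mathbb E_{W,u}F+9\zeta,\tag{10}$$

$$|\mathbb E_{\widehat W,u}F-\mathbb E_{W,u}F|\le\sqrt{\alpha(\widehat W,u)}+\zeta.\tag{11}$$

*Proof.* In each row, let $W^\circ$ be proportional to $P'$ on open transitions and to $\widehat P$ on settled ones. We pass from $W$ to $W^\circ$, and then to $\widehat W$.

*Settled transitions.* The entries of $W$ and $W^\circ$ agree within a factor $\exp(2\epsilon_{j_1})$. The segment is an absorbing Markov chain with $S\ell$ transient states $(s,Y)$, and $F$ is a function of the absorbing state.

We use the Markov chain forest formula (Freidlin and Wentzell, 1998, Ch. 6, Lemma 3.3). It states that the probability of absorption at $z$ from $s$ is the total weight of the forests in which $s$ leads to $z$, divided by the total weight of all forests. Here a forest is an acyclic choice of one outgoing edge at each transient state. Its weight is the product of the corresponding transition probabilities.

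Each weight has $S\ell$ factors. So the absorption probabilities under $W$ and $W^\circ$ agree within a factor $\exp(4S\ell\epsilon_{j_1})\le\mathrm e^{\zeta/2}$. Therefore

$$|\mathbb E_{W,u}F-\mathbb E_{W^\circ,u}F|\le\zeta.\tag{12}$$

*Open transitions.* Put $\theta_e=\ln(\widehat P(e)/P'(e))$ for open $e$, and $\theta_e=\kappa_e=0$ for settled $e$. Then $2\mu^2\theta_e^2\le\kappa_e\le1$. In each row,

$$\widehat W(e)=W^\circ(e)\,\mathrm e^{\theta_e-\psi},\qquad\text{where }\psi=\ln\sum_eW^\circ(e)\mathrm e^{\theta_e}\ge\sum_eW^\circ(e)\theta_e .$$

The inequality $\mathrm e^z(1-z^2)\le1+z$, valid for $|z|\le1$, gives

$$\sum_eW^\circ(e)\,\mathrm e^{\mu(\theta_e-\psi)}(1-\kappa_e/2)\le\mathrm e^{-\mu\psi}(1+\mu\psi)\le1 .$$

Let $\mathcal L$ be the running likelihood ratio of $(\widehat W,u)$ to $(W^\circ,u)$. The last display shows that $\mathcal L^\mu(1-\frac12\mathbb I\{\text{alarm}\})$ is a supermartingale under $(W^\circ,u)$. Hence $\mathbb E_{W^\circ,u}\mathcal L^\mu\le2$ at the end of the segment. Splitting on whether $\mathcal L\le\mathrm e$,

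$$\mathbb E_{\widehat W,u}F=\mathbb E_{W^\circ,u}[\mathcal LF]\le\mathrm e\,\mathbb E_{W^\circ,u}F+2\mathrm e^{1-\mu}.$$

Together with (12) and $\mathrm e^{-\mu}=\zeta$, this proves (10).

In each row we also have

$$\mathrm{KL}(\widehat W\,\|\,W^\circ)\le\sum_e\widehat W(e)(\mathrm e^{-\theta_e}-1+\theta_e)\le\sum_e\widehat W(e)\kappa_e .$$

By the chain rule, the divergence between the two segment laws is at most $\alpha(\widehat W,u)$. Pinsker's inequality and (12) prove (11). ∎

### C.3 The Value of the Game

**Lemma 12.** If $\mathcal C\ne\emptyset$, the distribution chosen in step 1 satisfies $\mathbb E_\pi\Phi(\pi,P')\le14\ell\eta$ for every $P'\in\mathcal C$.

*Proof.* There are finitely many policies and the payoffs are bounded. By the minimax theorem, it suffices to find a good response to each finitely supported prior on $\mathcal C$.

Draw $P_1,P_2$ independently from the prior, and let $\pi$ be optimal for $P_2$. We bound the mean of $\Phi(\pi,P_1)$. All segments below follow $\pi$. Write $(W_i,u_i)$ for the pair corresponding to $P_i$, and set

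$$\rho=\rho(W_1,u_1),\quad\alpha=\alpha(W_1,u_1),\quad\hat\rho_i=\rho(\widehat W,u_i),\quad\hat\alpha_i=\alpha(\widehat W,u_i).$$

*Step 1: the sampled kernel.* Under $P_2$, the expected number of ticks before the goal is at most $1/2$ from every state. By the Markov property, an overrun has probability at most $2^{-\ell}\le\eta$. Hence

$$4\ell\,\mathbb E^\pi_{P_2}f\le V^\star_{P_2}(s)/B+2\eta.\tag{13}$$

*Step 2: changing the kernel.* Couple $(\widehat W,u_1)$ and $(\widehat W,u_2)$ so that they agree until one makes a rare stop. Their means of $f$ then differ by at most $\hat\rho_1+\hat\rho_2$, and $\hat\alpha_2\le\hat\alpha_1+\hat\rho_1$. Apply (11) twice, then $2\sqrt z\le\eta+z/\eta$, and then (10):

$$\begin{aligned}\mathbb E^\pi_{P_1}f-\mathbb E^\pi_{P_2}f&\le\hat\rho_2+\hat\rho_1+2\sqrt{\hat\alpha_1+\hat\rho_1}+2\zeta\\&\le\hat\rho_2+\eta+\frac{6(\rho+\alpha)+38\zeta}{\eta}.\end{aligned}\tag{14}$$

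It remains to bound $\hat\rho_2$. This is the chance of a rare transition that the sampled kernel predicts and the true kernel may lack.

*Step 3, mode I.* Put $\beta=\eta/(SA)$. For each pair $i=(s,a)$, choose a quantile $t(i)$ of the prior such that

$$\mathbb P(u_1(i)>t(i))\le\beta\le\mathbb P(u_1(i)\ge t(i)).$$

Let $h_i$ be the probability that the segment $(\widehat W,t)$ ends with a rare stop at pair $i$. It depends on $\pi$, and is independent of $P_1$.

Couple all rare stops through common uniform variables. With probability at least $1-SA\beta$ we have $u_2\le t$ everywhere, and then $\hat\rho_2\le\sum_ih_i$. So

$$\mathbb E\hat\rho_2\le\eta+\mathbb E\sum_ih_i .$$

Conversely, suppose the run with $t$ makes its rare stop at a pair $i$ with $u_1(i)\ge t(i)$. Then the run with $u_1$ has made a rare stop by that time. So $\hat\rho_1\ge\sum_ih_i\,\mathbb I\{u_1(i)\ge t(i)\}$, and independence gives

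$$\mathbb E\hat\rho_1\ge\beta\,\mathbb E\sum_ih_i .$$

Combining these two bounds with (10),

$$\mathbb E\hat\rho_2\le\eta+\frac{SA}\eta(3\,\mathbb E\rho+9\zeta)\le1.09\,\eta+3\,\mathbb E\,\mathbb E^\pi_{P_1}\Gamma .$$

*Step 3, mode II.* Since $u_2\le\bar u$, the same coupling and (10) give

$$\hat\rho_2\le\rho(\widehat W,\bar u)\le3\rho(W_1,\bar u)+9\zeta .$$

Now couple $(W_1,\bar u)$ and $(W_1,u_1)$ along one path, with independent stopping coins. If the first makes a rare stop, then either the second makes one, or a $\bar u$-coin fires at a step of the second. Given the second run, the latter has probability at most $G$. Therefore

$$\hat\rho_2\le3\rho+3\,\mathbb E^\pi_{P_1}\Gamma+9\zeta .$$

*Step 4.* In both modes, (14) and the choice of $\zeta$ give

$$\mathbb E\big[\mathbb E^\pi_{P_1}f-\mathbb E^\pi_{P_2}f\big]\le3\eta+\mathbb E\Big[\frac9\eta(\rho+\alpha)+3\,\mathbb E^\pi_{P_1}\Gamma\Big].$$

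Multiply by $4\ell$ and add (13). Since $P_1$ and $P_2$ have the same law, $\mathbb EV^\star_{P_1}(s)=\mathbb EV^\star_{P_2}(s)$. Thus $\mathbb E\Phi(\pi,P_1)\le12\ell\eta+2\eta\le14\ell\eta$. ∎

### C.4 Regret Decomposition

Consider the first $M$ segments, for any $M$ reached within the $K$ episodes. Segment $i$ has cost $C_i$ and starts at a state of optimal value $v_i\le B$. Let $n_R,n_A,n_O$ count the rare stops, alarms and overruns among these segments. Then

$$M\le K+n_R+n_A+n_O.\tag{15}$$

Put $x=\ln(12/\delta)$. We use six further events, each of probability at least $1-\delta/12$ and each uniform in $M$.

1. Hoeffding's supermartingale with parameter $\eta/\ell$ shows that $4\ell\sum f_i$ exceeds the sum of its conditional means by at most $2\ell\eta M+\ell x/\eta$.
2. Inequality (9) for the ticks, with $\lambda=-\eta$, gives $\sum C_i/B\le2\sum Y_i+2\ell\eta M+4x/\eta$. Here we used $1-\mathrm e^{-\eta}\ge\eta/(1+\eta)$ and $Y_i\le\ell$.
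3. Three applications of (9) bound the summed conditional means of the rare-stop indicator, the alarm indicator and $G$. Each is at most twice its realized sum plus $2x$.
4. One more application of (9) bounds $n_A$ below.

Summing Lemma 12 over segments, on these events and that of Lemma 10, we obtain

$$\frac1B\sum_{i\le M}(C_i-v_i)+2n_O\le18\ell\eta M+\Xi.\tag{16}$$

Here $18\ell\eta\le1/2$, and

$$\Xi=\begin{cases}O\big(\frac\ell\eta(SA(n_R+x)+n_A)\big)&\text{in mode I},\\[3pt]O\big(\frac\ell\eta(n_R+n_A+x)+\ell\sum_iG_i\big)&\text{in mode II}.\end{cases}$$

**Rare stops.** Each one increases a count that is below $2^{j_0}$. So $n_R\le|\mathcal E|2^{j_0}=\widetilde O(S^2A)$.

**Alarms.** Fix a transition $e$ and a level $j\in[j_0,j_1)$. Among the segments that start with $e$ at level $j$, all but the last also end with $N(e)<2^{j+1}$. The last one contributes at most one alarm.

So all but $|\mathcal E|j_1$ alarms occur at occurrences of transitions still at the level they had when the segment began. There are at most $2^j$ such occurrences for each $e$ and $j$. Their alarm probabilities sum to at most

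$$|\mathcal E|\sum_{j<j_1}2^j\cdot2\mu^2\epsilon_j^2=\widetilde O(S^2A).$$

By (9), $n_A=\widetilde O(S^2A)$.

**The sum of the $G_i$.** We have $G_i\le\sum_{s,a}\min\{1,n_i(s,a)\bar u(s,a)\}$, where $n_i$ counts visits in segment $i$. Fix a pair, and consider the segments that start when its last completed window is $j$. In all but the last of them, every visit to the pair lies in window $j+1$. These segments therefore contribute at most

$$1+2^{j+1}\bar u\le1+4\big(z_j+\ln(20SA(j+1)^2/\delta)\big).$$

Segments that start with the pair unvisited contribute at most 1 in total. The $z_j$ sum to at most $n_R$ over all pairs and windows. If $t$ steps have elapsed, it follows that

$$\sum_iG_i=O\Big(n_R+SA\log(2t)\,\log\frac{SA\log(2t)}\delta\Big).\tag{17}$$

### C.5 Putting Everything Together

Insert $C_i\ge0$, $v_i\le B$ and (15) into (16). This gives

$$M\le4(K+n_R+n_A)+2\Xi.\tag{18}$$

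In mode I, $\Xi=\widetilde O(S^3A^2/\eta)$, so $M$ is bounded.

In mode II, all costs are at least $1/(KT)$, so event 2 gives $t\le KTB(3\ell M+4x/\eta)$. Recall that $B\le2T$ and $\log T\le SK$. Then (17) and (18) bound $M$ by $1+\log^2M$ times a polynomial in $S,A,K,\log(1/\delta)$. Hence $M$ is itself bounded by such a polynomial. It follows that $\log t=O(\log(SAKT/\delta))$ and $\Xi=\widetilde O(S^2A/\eta+SA\log T)$.

Every segment ends almost surely, so in both modes all $K$ episodes end. Take $M$ to be the total number of segments. Exactly $K$ of them begin an episode, and the others have $v_i\le B$. By (15) and (16),

$$\frac{R_K}B\le\frac1B\sum_i(C_i-v_i)+(M-K)\le18\ell\eta K+\tfrac32(n_R+n_A)+\Xi .$$

In mode I this is $\widetilde O(\eta K+S^3A^2/\eta)$. In mode II it is $\widetilde O(\eta K+S^2A/\eta+SA\log T)$. The stated choices of $\eta$ give (iii) and (ii), respectively. ∎
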